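\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\ez}{\mathbb E}
\newcommand{\pz}{\mathbb P}
\newcommand{\zz}{\mathbb Z}
\newcommand{\fz}{\mathbb F}
\newcommand{\D}{\mathrm D}
\newcommand{\R}{\mathrm R}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Generalized sparsity and RIP: Sharp logarithmic exponents]{Generalized sparsity and restricted isometry property: Sharp logarithmic exponents for random and designed measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
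Junge and Lee showed that $O(s\ln^3s)$ random incoherent measurements give the restricted isometry property (RIP) on the $s$-sparse vectors of any Banach space whose dual has type 2. In a Hilbert space, a careful selection of the measurements removes every logarithm. We show that selection gains almost nothing in the other main sparsity models, and we determine their worst-case logarithmic exponents. First, for $L_q$ and the Schatten class $S_q$ with $1<q<2$, random sampling and the best selection both need $s(\ln s)^{1+o(1)}$ measurements. Second, for spaces with dual of type 2 the answer is $s(\ln s)^{2+o(1)}$ in both cases. Hence uniform convexity cannot be replaced by type in the Banach space form of Rudelson's inequality. Third, for a bounded dictionary of $N$ functions the answer is $s\ln s\ln N$ up to constants, over a wide range of $N$. Each of these lower bounds produces a sparse vector on which all selected measurements vanish.
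\end{abstract}

\maketitle

\section{Introduction}

In the framework of Junge and Lee \cite{JL1,JL2}, sparsity is measured by the norm of a Banach space $X$, and measurements are sampled from a prescribed family of functionals. Their bounds for the {\em restricted isometry property} (RIP) exceed the sparsity level by a factor $(1+\ln m)^3$, where $m$ is the number of measurements. Much of \cite{JL2} concerns reducing $m$, by changing the Banach space or by adding randomness. We ask how small $m$ can be when the measurements may be selected from the given family in any way at all.

We use the seminorm formulation of \cite[Section~5]{JL2}. An {\em instrument} on a real Banach space $X$ is a finitely supported probability measure $\mu$ on the unit ball of $X^*$. It determines a seminorm and a set of normalized $s$-sparse vectors,
\[
\|f\|_\mu^2=\int\langle\xi,f\rangle^2\,d\mu(\xi),\qquad
K_s=\{f\in X : \|f\|_X\le\sqrt s,\ \|f\|_\mu=1\}.
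\]
We compare two numbers.
\begin{itemize}
\item $\R_X(s)$ is the least $m$ such that, for every instrument $\mu$, independent samples $\xi_1,\dots,\xi_m$ from $\mu$ satisfy
\[
\sup_{f\in K_s}\Big|\frac1m\sum_{j=1}^m\langle\xi_j,f\rangle^2-1\Big|\le\frac12
\]
with probability at least $1/2$.
\item $\D_X(s)$ is the least $m$ such that the support of every instrument contains a set of at most $m$ functionals with no common zero in $K_s$.
\end{itemize}
Clearly $\D_X(s)\le\R_X(s)$. A lower bound on $\D_X(s)$ excludes the RIP for every selection, every choice of weights and every distortion less than one. It also applies to deterministic adaptive selection, as one sees by running the selection rule on the zero signal.

For an infinite dimensional Hilbert space $H$, the number $\R_H(s)$ is of order $s\ln s$, whereas $\D_H(s)\le Cs$. In fact $Cs$ weighted measurements give the RIP. This is the dimension-free form \cite{CNW,CDKU} of the theorem of Batson, Spielman and Srivastava \cite{BSS}, a close relative of the solution of the Kadison--Singer problem \cite{MSS}. Logarithmic oversampling has recently been removed for $L_p$ norms on linear subspaces as well \cite{RR,Lp1,Lp2}. Our results show that generalized sparsity behaves differently. Throughout we write
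\[
\vartheta(s)=(\ln\ln s)^{-1/2}.
\]

\subsection{Sparsity in $L_q$ and in Schatten classes}

These are the models of \cite[Sections~2 and~5]{JL2}.

\begin{theorem}\label{thm:Lq}
Let $1<q<2$ and let $X$ be $L_q(0,1)$, $\ell_q$ or $S_q$. Then for all large $s$
\[
s(\ln s)^{1-C_X\vartheta(s)}\le\D_X(s)\le\R_X(s)\le C_X\,s\ln s .
\]
The lower bound holds for every Banach space that fails to have type $p$ for some $p<2$.
\end{theorem}

The upper bound is due to Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT}. The closest earlier lower bound that we know comes from Bourgain's example of subgroups in dense sets of Walsh functions \cite[Appendix]{GMPT}. It gives $\D_{L_q}(s)\ge cs(\ln s)^{2/q-1}$, with an exponent that tends to zero as $q\to2$. By Theorem~\ref{thm:Lq}, the true exponent equals one for all $q\in(1,2)$ and jumps to zero at $q=2$.

\subsection{Sparsity models with dual of type 2}

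This is the generality in which \cite{JL1} obtains $\R_X(s)\le C_Xs\ln^3s$. A single logarithm suffices when $X$ has modulus of convexity of power type 2 \cite{GMPT}. Under the type assumption alone, the correct exponent is two.

\begin{theorem}\label{thm:type}
If $X^*$ has type 2, then $\R_X(s)\le C_X\,s\ln^2s$ for $s\ge2$. There is a separable reflexive space $X$ such that $X^*$ has type 2 and, for all large $s$,
\[
\D_X(s)\ge s(\ln s)^{2-C\vartheta(s)} .
\]
\end{theorem}

Thus the best selection in this space is worse, by almost a full logarithm, than random sampling in $L_q$.

\subsection{Polytopes and universal discretization}

An instrument on $\ell_1^N$ is a dictionary of $N$ functions bounded by one. This is the polytope model of \cite{JL1}, where the bound is $s\ln N(1+\ln m)^3$.

\begin{theorem}\label{thm:poly}
For all large $s$ and $s^{10}\le N\le e^s$,
\[
c\,s\ln s\ln N\le\D_{\ell_1^N}(s)\le\R_{\ell_1^N}(s)\le C\,s\ln s\ln N .
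\]
The lower bound is attained by the orbit of one vector under an abelian group of coordinate permutations.
\end{theorem}

There is also a version for exactly sparse vectors. Following Dai and Temlyakov \cite{DT} (see also \cite{DKT}), consider functions $\varphi_1,\dots,\varphi_N$ on a probability space such that
\begin{equation}\label{riesz}
\|\varphi_i\|_\infty\le1,\qquad
\Big\|\sum_ia_i\varphi_i\Big\|_{L_2}^2\ge\frac12\sum_ia_i^2 .
\end{equation}
Points $y_1,\dots,y_m$ with weights $w_j\ge0$ give a {\em universal discretization of order $s$} if $\frac12\|f\|_{L_2}^2\le\sum_jw_jf(y_j)^2\le\frac32\|f\|_{L_2}^2$ for every linear combination $f$ of at most $s$ of the functions.

\begin{cor}\label{cor:univ}
Let $s$ and $N$ be as in Theorem~\ref{thm:poly}. Every system satisfying \eqref{riesz} has a universal discretization of order $s$ with at most $Cs\ln s\ln N$ points. If $N$ is a power of two, some $\pm1$-valued system satisfying \eqref{riesz} requires $cs\ln s\ln N$ points.
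\end{cor}

For flat orthogonal matrices, Burstein, Iosevich and Krause \cite{BIK} recently proved that $Cs\ln(2s)\ln(2eN/s)$ random rows suffice, improving on Haviv and Regev \cite{HR}. Our upper bounds adapt their methods. The matching lower bound of B\l asiok et al.\ \cite{BLLMR} concerns randomly chosen Walsh functions and leaves open what selection can achieve. The main contribution of the present paper is the three lower bounds for arbitrary selections.

Two limitations should be stated. The dictionary in Corollary~\ref{cor:univ} is not orthonormal, and we do not determine the best selection from a bounded orthonormal system. The instruments constructed for Theorems~\ref{thm:Lq} and~\ref{thm:type} are general ones, as in \cite[Theorem~2.1]{JL1}, rather than group orbits.

\subsection{Organization}

Section~\ref{sec:evasive} reduces the lower bounds to finite constructions. Section~\ref{sec:Lq} treats $L_q$. Section~\ref{sec:type} arranges copies of that example along a tree to gain the second logarithm. Section~\ref{sec:poly} treats polytopes. All upper bounds are proved in Section~\ref{sec:upper}.

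\subsection{Notation}

The letters $c,C$ stand for positive constants, which are absolute unless a subscript indicates otherwise. We write $B_X$ for the unit ball of $X$, $[n]=\{1,\dots,n\}$, and $d(\cdot,\cdot)$ for the Hamming distance. Entropy $\mathrm H$ and mutual information $\mathrm I$ are taken with natural logarithms. Standard facts on type, Kahane's inequalities, symmetrization and contraction can be found in \cite{LT,MS}.

\section{Evasive families of measurements}\label{sec:evasive}

\begin{defi}
A family $(\xi_a)_{a\in\Omega}$ in $B_{X^*}$ of size $|\Omega|=M$ is $(\rho,\gamma)$-evasive if for every $S\subset\Omega$ with $|S|\le\rho M$ there is $f\in B_X$, called a witness for $S$, such that
\[
\langle\xi_a,f\rangle=0\quad(a\in S),\qquad \sum_{a\in\Omega}\langle\xi_a,f\rangle^2\ge\gamma .
\]
\end{defi}

\begin{lemma}\label{copies}
Suppose that $X_0$ carries a $(\rho,\gamma)$-evasive family of size $M$. Let $1\le q\le2$, and suppose that every finite dimensional subspace of $\ell_q(X_0)$ is $2$-isomorphic to a subspace of $X$. Then $\D_X(s)\ge\rho\gamma s/8$ whenever $\gamma s\ge4M$.
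\end{lemma}

\begin{proof}
Let $t=\lfloor\gamma s/4M\rfloor$ and put a copy of the family on each of $t$ coordinates of $\ell_q(X_0)$. A set of at most $\rho tM$ indices meets some copy in at most $\rho M$ indices, so the union is $(\rho,\gamma)$-evasive. Finitely many witnesses suffice. Embed their span in $X$ and extend the functionals by the Hahn--Banach theorem. This gives a $(\rho,\gamma/4)$-evasive family of size $tM$ on $X$. For the uniform measure $\mu$ on this family, each witness satisfies $\|f\|_\mu^2\ge\gamma/4tM\ge1/s$, so that $f/\|f\|_\mu\in K_s$. Hence $\D_X(s)>\rho tM\ge\rho\gamma s/8$.
\end{proof}

\section{Lower bound for sparsity in $L_q$}\label{sec:Lq}

The proof has two steps. We first realize indicators of Hamming spheres as the measurements of vectors of small norm. We then find a subset of the Hamming space in which no small set meets all well populated spheres.

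\subsection{Hamming spheres as sparse vectors}

As in Beckner's work \cite{Be}, we tensorize a two-point computation with a complex parameter.

\begin{lemma}\label{factor}
Let $1<q<2$ and $1/p+1/q=1$. For all $n,Q,r\ge1$ there are $\xi_y\in L_p(0,1)$ and $f_u\in L_q(0,1)$, indexed by $y,u\in\zz_Q^n$, such that
\[
\|\xi_y\|_p\le1,\qquad\|f_u\|_q\le C_q^{\,r},\qquad
\langle\xi_y,f_u\rangle=1_{\{d(u,y)=r\}} .
\]
\end{lemma}

\begin{proof}
Fix $\alpha>\beta>0$ with $\alpha^p+\beta^p=1$. For $\theta\in[0,1]$ let $\omega=e^{2\pi i\theta}$ and
\[
x_0=(\alpha,\beta\omega),\quad x_1=(\beta\omega,\alpha),\quad
h_0=(\alpha^{p-1},\beta^{p-1}\bar\omega),\quad h_1=(\beta^{p-1}\bar\omega,\alpha^{p-1}).
\]
These are unit vectors of complex $\ell_p^2$ and $\ell_q^2$, respectively. For the bilinear pairing,
\[
x_0\cdot h_0=x_1\cdot h_1=1,\qquad x_0\cdot h_1=x_1\cdot h_0=z(\theta):=a\omega+b\bar\omega,
\]
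where $a=\alpha^{p-1}\beta$ and $b=\alpha\beta^{p-1}$. Since $p>2$, we have $a>b$. Thus $z$ traces an ellipse which winds once around the origin, and $|z|\ge a-b$.

Encode each letter of $\zz_Q$ by its indicator in $\{0,1\}^Q$. This doubles Hamming distances. Let $x_y(\theta)$ and $h_u(\theta)$ be the tensor products of the vectors above along the $nQ$ bits of $y$ and $u$. They are unit vectors of $\ell_p$ and $\ell_q$, and $x_y\cdot h_u=z^{2d(u,y)}$. Put
\[
\xi_y(\theta)=x_y(\theta),\qquad f_u(\theta)=\frac{z'(\theta)}{2\pi i\,z(\theta)^{2r+1}}\,h_u(\theta).
\]
Then $\|f_u(\theta)\|_q\le(a+b)(a-b)^{-2r-1}$, and
\[
\int_0^1\xi_y\cdot f_u\,d\theta=\frac1{2\pi i}\oint z^{2d(u,y)-2r-1}\,dz=1_{\{d(u,y)=r\}} .
\]
Finally, replace $\xi_y$ by $(\operatorname{Re}\xi_y,\operatorname{Im}\xi_y)$ and $f_u$ by $(\operatorname{Re}f_u,-\operatorname{Im}f_u)$. The first norm does not increase and the second grows by at most $\sqrt2$. The resulting dual pair of real spaces is isometric to $L_p(0,1)$ and $L_q(0,1)$.
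\end{proof}

\begin{rem}
For $q=2$ the ellipse collapses to a segment through the origin. This is the only place where the construction distinguishes $L_q$ from a Hilbert space.
\end{rem}

\subsection{A set with no small hitting set}

The full Hamming space has efficient covering codes, and these are good selections. We destroy them by passing to a sparse random subset. Random subsets play a similar role in the lower bounds for $\eps$-nets of Balogh and Solymosi \cite{BS}. Our proof uses the idea that revealing a few random variables makes the others nearly independent \cite{Mo,RT}.

\begin{lemma}\label{hitting}
Let $1\le r<n$ and suppose that $k=\binom nr$ exceeds a suitable absolute constant. Put $Q=k^{4k}$ and $M=Q^{n-r}$. There is $\Omega\subset\zz_Q^n$ with $|\Omega|\le M$ and the following property. For every $S\subset\Omega$ with $|S|\le M/8$, some sphere $\{y:d(u,y)=r\}$ misses $S$ and contains at least $k/32$ points of $\Omega$.
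\end{lemma}

\begin{proof}
For an $r$-element set $T\subset[n]$, the {\em flat} through $u$ in direction $T$ is
\[
F_T(u)=\{y : y_j=u_j\text{ for all }j\notin T\}.
\]
There are $k$ directions, and the $M$ flats of each direction partition $\zz_Q^n$. Let $\Omega$ contain each point independently, with the probability $\pi$ for which a flat misses $\Omega$ with probability $3/4$. Then $\pi\le0.3\,Q^{-r}$.

Suppose that the lemma is false. For each outcome with $|\Omega|\le M$, fix a set $S=S(\Omega)$ that violates the stated property. For the other outcomes let $S=\emptyset$. Call a flat $F$ {\em white} if it misses $\Omega$, {\em black} if it meets $S$, and {\em red} otherwise. Denote its color by $Z_F$.

Let $P$ contain each flat independently with probability $\theta=k^{-3}$, and let $u$ be uniform in $\zz_Q^n$, with $\Omega,P,u$ independent. Write $W=(P,(Z_F)_{F\in P})$ and $Z_T=Z_{F_T(u)}$.

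\smallskip\noindent{\bf Step 1: Given $(u,W)$, the colors $Z_T$ are nearly independent.}
Fix a flat $F$ of direction $T$. For a deterministic set $A$ of flats put
\[
h(A)=\mathrm H\big(Z_F\mid(Z_{F'})_{F'\in A}\big)\in[0,\ln3].
\]
For $v\in F$ let $O(v)=\{F_{T'}(v):T'\ne T\}$. The $Q$ points $v_l=v+l1_T$, $l\in\zz_Q$, lie in $F$. The sets $O(v_l)$ are pairwise disjoint, because $T\setminus T'\ne\emptyset$ for $T'\neq T$. If $l$ is uniform, the law of $P\cup O(v_l)$ has density
\[
\frac1Q\sum_{l\in\zz_Q}\theta^{-(k-1)}1_{\{O(v_l)\subset P\}}
\]
with respect to the law of $P$. The summands are independent with mean one, so this density has variance at most $\theta^{-k}/Q=k^{-k}$. Therefore $\ez h(P)-\ez h(P\cup O(v_l))\le2k^{-k/2}$. Averaging over $v$ and $F$ gives
\[
\mathrm H(Z_T\mid u,W)-\mathrm H\big(Z_T\mid u,W,(Z_{T'})_{T'\ne T}\big)\le2k^{-k/2}.
\]
By the chain rule, the conditional law of $(Z_T)_T$ has expected relative entropy at most $2k^{1-k/2}$ with respect to the product of its marginals. By Pinsker's inequality, the expected total variation distance between these laws is at most $k^{1/2-k/4}$.

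\smallskip\noindent{\bf Step 2: The conditional marginals.}
Let $B_F$ be the indicator that $F$ is white. For the flats of one direction these indicators are independent, and they are independent of $P$. Hence
\[
\sum_F\mathrm I(B_F;W)\le\mathrm I((B_F)_F;W)\le\ez|P|\ln3=\theta kM\ln3 .
\]
A conditional probability of white below $1/2$ contributes relative entropy at least $1/8$. By Markov's inequality and a union bound over the directions, with probability at least $1-8\theta k^2\ln3\ge1-9/k$ we have
\begin{equation}\label{white}
\pz(Z_T=\text{white}\mid u,W)\ge1/2\quad\text{for every }T .
\end{equation}
At most $M/8$ flats of each direction are black, so $\pz(Z_T=\text{red})\ge1/8$. Let $\T$ be the set of directions with $\pz(Z_T=\text{red}\mid u,W)\ge1/16$. Then $\ez|\T|\ge k/16$, and consequently $\pz(|\T|\ge k/32)\ge1/32$.

\smallskip\noindent{\bf Step 3: Conclusion.}
With probability at least $1/64$, both \eqref{white} and $|\T|\ge k/32$ hold. In that event, the product of the conditional marginals gives mass at least $16^{-k}$ to the pattern that is red on $\T$ and white elsewhere. By Step~1, with probability at least
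\[
16^{-k}/64-k^{1/2-k/4},
\]
no flat through $u$ is black and at least $k/32$ of them are red.

Chebyshev's inequality gives $\pz(|\Omega|>M)\le1/M\le1/Q$. The probability that $\Omega$ has a point at distance less than $r$ from $u$ is at most $\pi\binom n{r-1}Q^{r-1}\le2^k/Q$. For large $k$ we can therefore find an outcome with the above colors in which neither exception occurs. Each red flat $F_T(u)$ then contains a point of $\Omega$ that differs from $u$ exactly on $T$. Every point at distance $r$ from $u$ lies on a flat through $u$, and so is not in $S$. This contradicts the choice of $S$.
\end{proof}

\subsection{Choice of the parameters}

\begin{prop}\label{gadget}
Let $1<q<2$. For every sufficiently large $\Lambda$, the space $L_q(0,1)$ carries a $(1/8,\gamma)$-evasive family of size $M\le e^\Lambda$ with
\[
\gamma\ge\Lambda\exp(-C_q\sqrt{\ln\Lambda}).
\]
The witnesses can be taken from a set of at most $e^\Lambda$ vectors.
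\end{prop}

\begin{proof}
Put $r=\lceil\sqrt{\ln\Lambda}\,\rceil$. Let $n$ be the largest integer for which $k=\binom nr$ satisfies $4nk\ln k\le\Lambda$, that is, $Q^n\le e^\Lambda$. For large $\Lambda$ we have $n\ge2r$, and hence $\binom{n+1}r\le2k$. From $(n/r)^r\le k\le\Lambda$ we get $n\le re^r$. Maximality gives $8(n+1)k\ln(2k)>\Lambda$, so $k\ge\Lambda e^{-Cr}$.

Take $\Omega$ from Lemma~\ref{hitting} and $(\xi_y)_{y\in\Omega}$ from Lemma~\ref{factor}. Add zero functionals until the size is $M$. The vectors $C_q^{-r}f_u$ provide witnesses with $\gamma=kC_q^{-2r}/32$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:Lq}]
Suppose that $X$ fails type $p$ for some $p<2$, as the three listed spaces do. By the Maurey--Pisier theorem \cite[Chapter~13]{MS}, there is $q\in(1,2)$ such that $X$ contains almost isometric copies of all $\ell_q^n$. It then contains almost isometric copies of all finite dimensional subspaces of $\ell_q(L_q)$. Apply Proposition~\ref{gadget} with $\Lambda=\ln s$, and then Lemma~\ref{copies}.
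\end{proof}

\section{Lower bound for models with dual of type 2}\label{sec:type}

We now add up about $\ln s/\ln\ln s$ layers of witnesses while keeping the norm bounded. The location of each layer encodes all earlier choices, so that the possible sums form the branches of a tree. We control sums along branches by a variation norm. This idea comes from the nonreflexive spaces of type 2 of James \cite{Ja} and of Pisier and Xu \cite{PX}. The extra difficulty here is that exponentially many branches must share polynomially many coordinates.

\subsection{Construction of the space}

Fix a large integer $\Lambda$ and put
\[
L=\lfloor\Lambda/\ln\Lambda\rfloor,\qquad d_t=L^{16t}\quad(0\le t\le L).
\]
Let $(\xi_a)_{a\in\Omega}$, $M$ and $\gamma$ be given by Proposition~\ref{gadget} for $q=4/3$. Let $Y\subset L_4$ be the span of the $\xi_a$, and let $\mathcal W\subset B_{Y^*}$ consist of zero and the witnesses. Choose a prime field $\fz$ with $e^{16\Lambda}\le|\fz|\le4e^{16\Lambda}$, and regard $[d_L]$ and $\mathcal W$ as subsets of $\fz$. Set
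\[
J_t=\{t\}\times[d_L]\times\fz,\qquad J=J_1\cup\dots\cup J_L,\qquad \mathcal H=\ell_2(J;Y).
\]
The type 2 constant of $\mathcal H$ is bounded by an absolute constant. Moreover $|J|M\le e^{34\Lambda}$ and $\ln|J|\le L^2$.

We define nodes and blocks recursively. There is one node of level $0$. For $1\le t\le L$, divide $[d_L]$ into consecutive intervals of length $d_t$.
\begin{itemize}
\item A {\em block} of level $t$ is a triple $v=(w,e,b)$, where $w$ is a node of level $t-1$, $e$ is one of these intervals, and $b\in\fz$.
\item A {\em node} of level $t$ is a pair $(v,(h_i)_{i\in e})$ with all $h_i\in\mathcal W$. It {\em lies in} the block $v$ and is a {\em child} of $w$.
\end{itemize}
The blocks form a forest, in which the parent of $(w,e,b)$ is the block containing $w$.

A node $w$ of level $t-1$ is described by $\sum_{1\le j<t}(d_j+2)\le2d_{t-1}$ elements of $\fz$. Let $P_w$ be the polynomial without constant term that has these elements as its coefficients. The {\em support} of the block $v=(w,e,b)$ is
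\[
U_v=\{(t,i,P_w(i)+b):i\in e\}\subset J_t .
\]
For fixed $w$, these supports partition $J_t$. Distinct polynomials of degree at most $2d_{t-1}$ agree in at most $2d_{t-1}$ points. Thus distinct blocks of level $t$ satisfy
\begin{equation}\label{overlap}
|U_v|=d_t,\qquad|U_v\cap U_{v'}|\le2L^{-16}d_t .
\end{equation}

For $x\in\mathcal H$ and a node $w'=(v,(h_i))$ in the block $v=(w,e,b)$, put
\[
x[w']=d_t^{-1/2}\sum_{i\in e}\langle x(t,i,P_w(i)+b),h_i\rangle .
\]
Then
\begin{equation}\label{node}
|x[w']|\le d_t^{-1/2}\sum_{j\in U_v}\|x(j)\|_Y .
\end{equation}
A {\em segment} $I$ is a possibly empty chain of nodes of positive level, each a child of the preceding one. We write $x[I]=\sum_{w\in I}x[w]$. Segments are {\em separated} if no two of them have nodes in a common block.

Let $n_*$ be the largest power of two not exceeding $L^8$. In the rest of this section, $n$ and $l$ range over the powers of two in $[1,n_*]$. Define
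\begin{align*}
\Phi_n(x)&=\max\Big\{\frac1n\sum_{i=1}^n|x[I_i]| : I_1,\dots,I_n\text{ separated}\Big\},\\
\|x\|^2&=\|x\|_{\mathcal H}^2+\sum_nn^{1/2}\Phi_n(x)^2 .
\end{align*}
Let $E_\Lambda$ be $\mathcal H$ with this norm, and let $X_\Lambda=E_\Lambda^*$.

\begin{lemma}\label{treeevasive}
The family $(\frac12\delta_j\otimes\xi_a)_{(j,a)\in J\times\Omega}$ is $(1/16,L\gamma/8)$-evasive on $X_\Lambda$.
\end{lemma}

\begin{proof}
A segment has at most one node of each level. So \eqref{node} gives $\Phi_n(\delta_j\otimes\xi_a)\le d_1^{-1/2}=L^{-8}$, and therefore $\|\delta_j\otimes\xi_a\|\le2$.

Let $S\subset J\times\Omega$ have density at most $1/16$. Call $j$ {\em crowded} if its fiber $S_j\subset\Omega$ has more than $M/8$ elements. If $\phi_t$ is the proportion of crowded elements of $J_t$, then $\sum_t\phi_t\le L/2$.

We build a segment $I$ from level $1$ to level $L$. Given the node $w$ of level $t-1$, choose a block $(w,e,b)$ whose support has crowded proportion at most $\phi_t$. This is possible because these supports partition $J_t$. At a crowded $j$ in the support take $h_i=0$. At any other $j$ take for $h_i$ a witness for $S_j$. This determines the next node.

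The functional $f(x)=x[I]$ satisfies $|f(x)|\le\Phi_1(x)\le\|x\|$. It vanishes on the measurements indexed by $S$. The sum of its squared measurements is at least $\frac14\sum_t(1-\phi_t)\gamma\ge L\gamma/8$.
\end{proof}

\subsection{The type 2 estimate}

We need two elementary facts about finite rooted forests.

\begin{lemma}\label{forest}
\begin{enumerate}
\item[i)] If a family of nonempty descending paths has no $l$ pairwise disjoint members, then some set of fewer than $l$ vertices meets every member.
\item[ii)] Let $\nu$ be a measure of total mass $a$ on the vertices, and let $\eps>0$. One can delete at most $a/\eps$ vertices so that each remaining component has mass at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), choose a path whose top vertex is deepest. Every member that meets it contains that vertex. Select the vertex, discard these members and repeat. The chosen paths are pairwise disjoint.

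For ii), take a deepest vertex whose subtree has mass greater than $\eps$. Delete it, set aside the rest of its subtree and repeat. Each step uses up mass greater than $\eps$.
\end{proof}

\begin{prop}\label{type2}
The type 2 constant of $E_\Lambda$ is bounded independently of $\Lambda$.
\end{prop}

\begin{proof}
Let $\sum_i\|x_i\|^2=1$ and $G=\sum_ig_ix_i$, where the $g_i$ are independent standard Gaussian variables. We must show that $\ez\|G\|^2\le C$. We already know that $\ez\|G\|_{\mathcal H}^2\le C$. Put
\[
\lambda(j)=\sum_i\|x_i(j)\|_Y^2,\qquad
\Gamma=\max_{j:\lambda(j)>0}\lambda(j)^{-1/2}\|G(j)\|_Y .
\]
The measure $\lambda$ has mass at most one. By the type of $Y$ and Kahane's inequality, each variable in the maximum has $L_r$ norm at most $C\sqrt r$. Taking $r=\ln|J|$ gives $\|\Gamma\|_{L_2}\le CL$.

\smallskip\noindent{\bf Step 1: Reduction to few blocks with disjoint supports.}
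Call a block $v$ of level $t$ {\em heavy} if $d_t^{-1/2}\sum_{j\in U_v}\lambda(j)^{1/2}\ge L^{-4}$. By \eqref{overlap}, the Gram matrix of any $R$ of the unit vectors $d_t^{-1/2}1_{U_v}$ has norm at most $1+2RL^{-16}$. Testing these vectors against $\lambda^{1/2}$ shows that the number $R$ of heavy blocks satisfies $RL^{-8}\le1+2RL^{-16}$. Hence $R\le2L^8$.

Let $\B$ consist of the heavy blocks and their ancestors, so that $|\B|\le2L^9$. The nodes of a segment $I$ that lie in blocks of $\B$ form an initial subsegment. By \eqref{node}, the other nodes contribute at most $L^{-3}\Gamma$ to $|G[I]|$. Up to this error, we may consider only segments whose blocks belong to $\B$.

For $v\in\B$, let $U_v'$ be the part of $U_v$ that is not covered by the support of another block of $\B$. Put $\beta_v=\|G1_{U_v'}\|_{\mathcal H}$ and $\lambda'(v)=\lambda(U_v')$. Then
\begin{equation}\label{beta}
\sum_v\beta_v^2\le\|G\|_{\mathcal H}^2,\qquad
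\beta_v\le\Gamma\lambda'(v)^{1/2},\qquad
\|\beta_v\|_{L_8}\le C\lambda'(v)^{1/2}.
\end{equation}
By \eqref{overlap} we have $|U_v\setminus U_v'|\le4L^{-7}d_t$. So every node $w$ in $v$ satisfies
\begin{equation}\label{single}
|G[w]|\le\beta_v+2L^{-7/2}\|G\|_{\mathcal H} .
\end{equation}

\smallskip\noindent{\bf Step 2: Measures that control the variance.}
For a measure $\nu$ on $\B$, write $\nu(I)$ for the mass of the blocks of $I$. There are no $l$ separated segments with $|x_i[I]|>\Phi_l(x_i)$. By Lemma~\ref{forest}, a set $P_{i,l}$ of fewer than $l$ blocks meets all such segments. In particular $P_{i,1}=\emptyset$. Considering the least $l\le n$ for which $I$ meets $P_{i,l}$, if there is one, we obtain
\[
x_i[I]^2\le\Phi_n(x_i)^2+\sum_{2\le l\le n}\Phi_{l/2}(x_i)^2\,1_{\{I\text{ meets }P_{i,l}\}} .
\]
Let $a_l^2=\sum_i\Phi_l(x_i)^2$, so that $\sum_ll^{1/2}a_l^2\le1$. For $l\ge2$ define
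\[
\nu_l=\frac1{l\,a_{l/2}^2}\sum_i\Phi_{l/2}(x_i)^2\sum_{v\in P_{i,l}}\delta_v ,
\]
with $\nu_l=0$ if $a_{l/2}=0$. This measure has mass at most one, and
\[
\ez G[I]^2\le a_n^2+\sum_{2\le l\le n}l\,a_{l/2}^2\,\nu_l(I).
\]
Now set
\[
\bar\nu_n=\lambda'+\sum_{l\ge2}\min(l/n,n/l)^{1/4}\nu_l .
\]
These measures have mass at most $C$, and $\bar\nu_{2n}\le2\bar\nu_n$. Whenever $\bar\nu_n(I)\le1/n$, we get
\begin{equation}\label{var}
\ez G[I]^2\le\tau_n^2:=a_n^2+\sum_{2\le l\le n}(l/n)^{3/4}a_{l/2}^2 .
\end{equation}
Summing a geometric series gives
\begin{equation}\label{tau}
\sum_nn^{1/2}\tau_n^2\le C .
\end{equation}

\smallskip\noindent{\bf Step 3: Nested sets of marked blocks.}
We construct sets $\M_1\subset\M_2\subset\M_4\subset\dots\subset\M_{n_*}\subset\B$ such that $|\M_n|\le Cn$ and every component of $\B\setminus\M_n$ has $\bar\nu_n$-mass at most $1/n$. Lemma~\ref{forest} provides $\M_1$. Given $\M_n$, apply the lemma in each component with the measure $\bar\nu_{2n}$ and $\eps=1/(2n)$. This adds at most $Cn$ blocks in total, and at most four in each component.

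For $v\in\M_l$, follow the chain of nodes that leads to $v$. Let the {\em arc} $A_l(v)$ consist of those nodes that come after the last proper ancestor of $v$ in $\M_l$ and before $v$. If there is no such ancestor, the arc starts at level $1$. The blocks of an arc lie in one component of $\B\setminus\M_l$, so \eqref{var} applies to it. Also, $\lambda'(v)\le2/l$ for $v\in\M_l\setminus\M_{l/2}$, where $\M_{1/2}=\emptyset$. It follows that
\[
V_l=\Big(\sum_{v\in\M_l}G[A_l(v)]^8+\sum_{v\in\M_l\setminus\M_{l/2}}\beta_v^8\Big)^{1/8}
\]
satisfies
\begin{equation}\label{V}
\|V_l\|_{L_2}\le\|V_l\|_{L_8}\le Cl^{1/8}(\tau_l+l^{-1/2}).
\end{equation}

\smallskip\noindent{\bf Step 4: Chaining.}
For a segment $I$, let $I^l$ be its smallest subsegment containing all its nodes with blocks in $\M_l$. We split $I$ into three kinds of pieces.
\begin{itemize}
\item The piece $I^n$ is a disjoint union of nodes in blocks of $\M_n$ and of arcs $A_n(v)$, where $v\in\M_n$ is a block of $I$.
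\item For $l>n$, the set $I\setminus I^{l/2}$ consists of at most two segments that avoid $\M_{l/2}$. Hence $I^l\setminus I^{l/2}$ is a disjoint union of at most eight nodes in blocks of $\M_l\setminus\M_{l/2}$ and at most eight arcs $A_l(v)$, where $v\in\M_l$ is a block of $I$.
\item The remainder $I\setminus I^{n_*}$ has at most $L$ nodes and $\lambda'$-mass at most $2/n_*$. By \eqref{beta}, the sum of $\beta_v$ over its blocks is at most $2L^{-7/2}\Gamma$.
\end{itemize}
Apply this to separated segments $I_1,\dots,I_n$. Each block belongs to at most one of them, so at each scale no term is used twice. We estimate single nodes by \eqref{single}, and we use $\sum_{v\in\M_n}\beta_v\le C\sqrt n\|G\|_{\mathcal H}$. The remaining terms at scale $l$ number at most $Cn$, so by H\"older's inequality their sum is at most $Cn^{7/8}V_l$. Including the error from Step~1, we obtain
\[
\Phi_n(G)\le Cn^{-1/2}\|G\|_{\mathcal H}+Cn^{-1/8}\sum_{l\ge n}V_l+CL^{-3}\Gamma+CL^{-2}\|G\|_{\mathcal H} .
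\]
By \eqref{V}, this yields
\[
n^{1/4}\|\Phi_n(G)\|_{L_2}\le Cn^{-1/4}+C\sum_{l\ge n}\Big(\frac nl\Big)^{1/8}\big(l^{1/4}\tau_l+l^{-1/4}\big)+Cn^{1/4}L^{-2}.
\]
As a sequence indexed by the powers of two up to $L^8$, each term on the right has bounded $\ell_2$ norm. For the middle term this follows from \eqref{tau} and Young's convolution inequality. Therefore $\ez\|G\|^2\le C$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:type}]
Let $X$ be the $\ell_2$-sum of the spaces $\ell_2(X_\Lambda)$ over all large integers $\Lambda$. It is separable and reflexive, and $X^*$ has type 2 by Proposition~\ref{type2}. Given $s$, take $\Lambda=\lfloor(\ln s)/34\rfloor$. Lemmas~\ref{treeevasive} and~\ref{copies} give
\[
\D_X(s)\ge cL\gamma s\ge s\Lambda^2\exp(-C\sqrt{\ln\Lambda}).\qedhere
\]
\end{proof}

\section{Lower bound for polytopes}\label{sec:poly}

Here the hidden sets are combinatorial rectangles. A rectangle with sides $d$ and $\ell$ has $d\ell$ points, but producing it from rank-one sign matrices requires fixing only $d+\ell$ signs.

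Let $s$ be large and $N\ge s^{10}$. Put
\[
n=\lfloor\sqrt{s/200}\rfloor,\quad \ell=\lfloor\log_4(n/2)\rfloor,\quad
d=\lfloor(\ln N)/10\rfloor,\quad \Omega=\zz_{dn}\times\zz_{\ell n}.
\]
Then $M=|\Omega|=d\ell n^2$ is of order $s\ln s\ln N$. By a {\em rectangle} we mean a set $I\times J\subset\Omega$ with $|I|=d$ and $|J|=\ell$. The first lemma is the counting argument of K\H ov\'ari, S\'os and Tur\'an \cite{KST}.

\begin{lemma}\label{kst}
Every $S\subset\Omega$ with $|S|\le M/4$ misses some rectangle.
\end{lemma}

\begin{proof}
At least $dn/2$ rows have at most half of their entries in $S$. In such a row, a random set $J$ of $\ell$ columns avoids $S$ with probability at least $(1/2-1/n)^\ell\ge4^{-\ell}\ge2/n$. So some $J$ avoids $S$ in at least $d$ rows.
\end{proof}

\begin{lemma}\label{dict}
Let $N_0\ge N^{3/4}$ be a power of two. There are $\pm1$-valued functions $\varphi_1,\dots,\varphi_{N_0}$ on $\Omega\sqcup[N_0]$, orthogonal on $[N_0]$, with the following property. For every rectangle $A$ there are coefficients $a_i\ge0$, vanishing unless $\varphi_i=1$ on $A$, such that
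\[
\Big\|\sum_ia_i\varphi_i-1_A\Big\|_\infty\le\frac1M .
\]
In particular $1/2\le\|a\|_1\le2$.
\end{lemma}

\begin{proof}
On $\Omega$ let $\varphi_i=u_i\otimes v_i$ for random sign vectors $u_i,v_i$. On $[N_0]$ let $\varphi_i$ be the $i$th row of a Hadamard matrix, multiplied by a random sign. All signs are independent and uniform. For $A=I\times J$, put $a_i=2^{d+\ell}/N_0$ if $u_i=1$ on $I$ and $v_i=1$ on $J$, and put $a_i=0$ otherwise. Then $\ez\sum_ia_i\varphi_i=1_A$.

Write $N_0=4^{d+\ell}M^2t$. Since $4^{d+\ell}\le N^{0.19}$ and $M\le N^{0.1}\ln^2N$, we have $t\ge M^2$. By Hoeffding's inequality, the error at a given point exceeds $1/M$ with probability at most $2e^{-t/2}$. The number of pairs consisting of a rectangle and a point is at most $2^{dn+\ell n}(M+N_0)\le e^{CM}t$. A union bound completes the construction. The bound on $\|a\|_1$ follows by evaluating at a point of $A$.
\end{proof}

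\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poly}]
Take $N_0\le2N^{3/4}$ in Lemma~\ref{dict}. As a dictionary on the group $\Omega$, use all translates of the restrictions $\varphi_i|_\Omega$ and of $1_{\{0\}}$. There are $(N_0+1)M\le N$ of them, and we add zero functions to reach $N$. Evaluation at a uniform point of $\Omega$ is an instrument $\mu$ on $\ell_1^N$. Its support is one orbit of $\Omega$, acting by coordinate permutations.

Given at most $M/4$ points, take a rectangle $A$ that misses them. Correcting the error in Lemma~\ref{dict} by point masses, we represent $1_A$ exactly with coefficients of $\ell_1$ norm at most $3$. Since $\|1_A\|_{L_2(\mu)}^2=n^{-2}$ and $9n^2\le s$, the normalized coefficient vector belongs to $K_s$. Hence $\D_{\ell_1^N}(s)>M/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:univ}]
Take $N_0=N$, and spread mass $1/2$ uniformly over each of $\Omega$ and $[N]$. Then \eqref{riesz} holds. Suppose that there is a universal discretization with at most $M/4$ points. Testing it on $\varphi_1$ gives $\sum_jw_j\le3/2$.

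Choose a rectangle $A$ that misses the points, and let $a$ be its coefficient vector. Draw $i_1,\dots,i_s$ independently from the distribution $a/\|a\|_1$, and put $f=s^{-1}\|a\|_1\sum_t\varphi_{i_t}$. On $A$ we always have $f=\|a\|_1\ge1/2$, so that $\|f\|_{L_2}^2\ge1/(8n^2)\ge25/s$. Outside $A$ we have $\ez f(y)^2\le M^{-2}+4/s\le5/s$. Some outcome therefore satisfies
\[
\sum_jw_jf(y_j)^2\le\frac{15}{2s}<\frac12\|f\|_{L_2}^2,
\]
which is a contradiction.
\end{proof}

\section{Matching upper bounds for random measurements}\label{sec:upper}

\subsection{Uniformly convex spaces}

Suppose that a norm $\|\cdot\|_E$ satisfies
\begin{equation}\label{convex}
\Big\|\frac{f+g}2\Big\|_E^2+\lambda^{-2}\Big\|\frac{f-g}2\Big\|_E^2\le\frac{\|f\|_E^2+\|g\|_E^2}2 .
\end{equation}
Let $\xi_1,\dots,\xi_m$ be independent samples from $\mu$ with $\|\xi_j\|_{E^*}\le b$. Then \cite[Theorem~2]{GMPT} states that
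\begin{equation}\label{gmpt}
\ez\sup_{f\in B_E}\Big|\frac1m\sum_j\langle\xi_j,f\rangle^2-\|f\|_\mu^2\Big|
\le A^2+A\sup_{f\in B_E}\|f\|_\mu,\qquad A=C_\lambda b\sqrt{\frac{\ln m}m}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:Lq}]
The listed spaces satisfy \eqref{convex} with $\lambda^{-2}=q-1$ \cite{BCL}. So does the norm $\|f\|_E^2=\|f\|_X^2/s+\|f\|_\mu^2$. For this norm $K_s\subset\sqrt2B_E$, and we may take $b=\sqrt s$. Now use \eqref{gmpt} and Markov's inequality.
\end{proof}

\begin{rem}
For the space $X$ of Section~\ref{sec:type}, the duals of these renormings $E$ have uniformly bounded type 2 constants. Indeed, they are quotients of the $\ell_2$-sum of $X^*$ and a Hilbert space. Thus Theorem~\ref{thm:type} shows that \eqref{gmpt} fails under a type 2 hypothesis alone, even if $\ln m$ is replaced by $(\ln m)^{2-\eps}$.
\end{rem}

\subsection{Type 2 duals and polytopes}

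As in \cite{HR,BIK}, we split a vector according to the size of its entries and describe each part at the corresponding accuracy. Let $m\ge2$. Let $\T$ consist of the numbers $1/2,1/4,\dots,t_0$, where $t_0$ is the first of them not exceeding $m^{-1/2}$. Let $\eps_1,\dots,\eps_m$ be independent random signs.

\begin{lemma}\label{coding}
Let $F\subset[-1,1]^m$ be contained in the Euclidean ball of radius $R$. Assume the following, with $\tau\ge1$.
\begin{enumerate}
\item[i)] $\ez\sup_{f\in F}|\sum_{j\in A}\eps_jf_j|\le\tau\sqrt{|A|}$ for every $A\subset[m]$.
\item[ii)] For each $t\in\T$ there is a countable family of vectors $g$, with lengths $\ell_t(g)$ satisfying $\sum_ge^{-\ell_t(g)}\le1$. Each $f\in F$ has approximants $g^t$ in these families with $\|f-g^t\|_\infty\le t/4$ and $\sum_tt^2\ell_t(g^t)\le B$.
\end{enumerate}
Then
\[
\ez\sup_{f\in F}\Big|\sum_j\eps_jf_j^2\Big|\le1+CR\sqrt{B+\tau^2\ln m}.
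\]
\end{lemma}

\begin{proof}
For $|x|\le1$ write $x^2=\min(x^2,t_0^2)+\sum_{t\in\T}\phi_t(x)$, where
\[
\phi_t(x)=\min(x^2,4t^2)-\min(x^2,t^2).
\]
The first term contributes at most $mt_0^2\le1$. The function $\phi_t$ is $4t$-Lipschitz, is bounded by $3t^2$, and vanishes on $[-t,t]$.

For $g$ in the family at scale $t$, put
\[
A_{t,g}=\{j:|g_j|\ge t/2\},\qquad Z_{t,g}=\sup_{f\in F}\Big|\sum_{j\in A_{t,g}}\eps_j\phi_t(f_j)\Big| .
\]
The contraction principle gives $\ez Z_{t,g}\le Ct\tau|A_{t,g}|^{1/2}$. By the bounded differences inequality and a union bound, with probability at least $1-e^{-y}$ all pairs $(t,g)$ satisfy
\[
Z_{t,g}\le Ct|A_{t,g}|^{1/2}\Big(\tau+t\sqrt{\ell_t(g)+\ln(1/t)+y}\Big).
\]
Fix $f\in F$. Outside $A_{t,g^t}$ we have $\phi_t(f_j)=0$, and inside we have $|f_j|\ge t/4$. The latter implies $\sum_tt^2|A_{t,g^t}|\le CR^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_j\eps_jf_j^2\Big|\le1+\sum_tZ_{t,g^t}\le1+CR\sqrt{\tau^2|\T|+B+1+y}.
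\]
Integrating this tail bound proves the lemma.
\end{proof}

\begin{prop}\label{upper}
Put $B=C_X\ln^2m$ if $X^*$ has type 2, or $B=C\ln(2N)\ln m$ if $X=\ell_1^N$. If $m\ge sB$, then independent samples from any instrument satisfy
\[
\ez\sup_{f\in K_s}\Big|\frac1m\sum_{j=1}^m\langle\xi_j,f\rangle^2-1\Big|\le C\sqrt{\frac{sB}m}.
\]
For $X=\ell_1^N$, the instrument need not be finitely supported.
\end{prop}

\begin{proof}
Fix $\xi_1,\dots,\xi_m\in B_{X^*}$. We verify i) and ii) for $F_0=\{(\langle\xi_j,f\rangle)_j:f\in B_X\}$. They then hold for all subsets of $F_0$.

\smallskip\noindent{\bf Case 1: $X^*$ has type 2.}
Condition i) holds with $\tau=C_X$. By Maurey's empirical method \cite{Ca}, the absolute convex hull of the $\xi_j$ is covered by $\exp(C_Xt^{-2}\ln m)$ balls of radius $t$. A space of type 2 is $K$-convex, by Pisier's theorem \cite[Chapter~14]{MS}. We use the duality theorem of \cite{AMST}: for an operator into a $K$-convex space, the metric entropy of the adjoint at scale $t$ is at most $b$ times that of the operator at scale $t/a$, where $a$ and $b$ depend only on the $K$-convexity constant. Hence $F_0$ has a $t/4$-net in $\ell_\infty^m$ with at most $\exp(C_Xt^{-2}\ln m)$ elements. Taking $\ell_t=C_Xt^{-2}\ln m$ gives ii).

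\smallskip\noindent{\bf Case 2: $X=\ell_1^N$.}
Condition i) holds with $\tau=\sqrt{2\ln(2N)}$. For ii) we use the entropic descent of \cite{BIK}. Write $f\in B_X$ as the barycenter of a probability measure $\pi$ on the $2N$ vertices of $B_X$. We maintain a second measure $\pi'$, initially uniform, with barycenter $g$.

Go through $t\in\T$ in decreasing order. As long as some index $j$ and sign $\sigma$ satisfy $\sigma\langle\xi_j,f-g\rangle>t/4$, multiply the weight of each vertex $v$ by $\exp(\sigma t\langle\xi_j,v\rangle/4)$ and normalize. By Hoeffding's lemma, this lowers the relative entropy of $\pi$ with respect to $\pi'$ by at least $t^2/16-t^2/32$. So the numbers $n_t$ of updates satisfy $\sum_tt^2n_t\le32\ln(2N)$.

The approximant at the end of scale $t$ is determined by a word of length $w_t=\sum_{t'\ge t}(n_{t'}+1)$. Its letters are the $2m$ pairs $(j,\sigma)$ and a symbol that ends a scale. Index the approximants by these words and take $\ell_t=w_t\ln(4m+2)$. Then $\sum e^{-\ell_t}\le1$, and $\sum_tt^2w_t\le\frac43\sum_tt^2(n_t+1)\le C\ln(2N)$. This proves ii).

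\smallskip
Let $\Delta$ denote the supremum in the statement. The measurement vectors of $s^{-1/2}K_s$ lie in $F_0$ and have squared length at most $m(1+\Delta)/s$. Symmetrization, Lemma~\ref{coding} and Jensen's inequality give
\[
\ez\Delta\le\frac{2s}m+C\sqrt{\frac{sB}m}\,\sqrt{1+\ez\Delta}.
\]
Solving this inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the remaining upper bounds]
Proposition~\ref{upper} and Markov's inequality give the upper bounds in Theorems~\ref{thm:type} and~\ref{thm:poly}. In the second case we use $\ln\ln N\le\ln s$. Under \eqref{riesz}, a combination $f=\sum_ia_i\varphi_i$ of at most $s$ functions satisfies $\|a\|_1^2\le s\|a\|_2^2\le2s\|f\|_{L_2}^2$. So the upper bound in Corollary~\ref{cor:univ} follows from Proposition~\ref{upper} at sparsity level $2s$.
\end{proof}

\end{document}
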